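# Uncertified Robustness of Convex Classifiers via Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much robustness the Gaussian smoothing certificate of Cohen, Rosenfeld and Kolter can miss when the base classifier has a convex decision region in $\mathbb R^d$. The certificate is exact for a half-space. For a Euclidean ball it is too small by a factor of order $d^{1/4}$. We show that the ball is not the worst case: we construct a convex region whose true robust radius exceeds its certified radius by a factor of order $d^{3/10}$. The region is a random section of the spectral-norm ball, and the exponent comes from the Tracy–Widom law. We also prove that the factor is $O(d^{1/3})$ for every convex region, which limits every possible improvement of the certificate on such classifiers. The construction also gives an admissible test of a Gaussian mean that is asymptotically powerless against all alternatives of norm $o(d^{3/10})$, although the $\chi^2$ test detects all alternatives of norm $\gg d^{1/4}$.

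## 1 Introduction

A robustness certificate is a lower bound on the distance from an input to its nearest adversarial example. When that bound is small, either the classifier is fragile or the certificate is loose. In this paper we ask how loose it can be.

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) replaces a base classifier $f$ by the classifier $g$ that takes a vote of $f$ under noise $\mathcal N(0,\sigma^2I)$. Cohen et al. proved that if class $c_A$ wins at $x$ with probability $p_A>\frac12$, then $g$ is constant within the $\ell_2$ radius $R=\sigma\Phi^{-1}(p_A)$. Nothing better follows from $p_A$ alone, so later certificates use more information about $f$. None of them can exceed the *true* robust radius $R^*$ of $g$. The ratio $R^*/R$ is therefore the total room for improvement.

Appendix B of Cohen et al. computes this ratio in two cases. If the region where $f=c_A$ is a half-space, the ratio is 1. If it is the complement of an interval, the ratio can be infinite. Convex regions lie between these extremes. They include the cells of multiclass linear classifiers, ellipsoidal anomaly detectors, and sublevel sets of input-convex networks (Amos et al., 2017).

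The natural candidate for the worst convex region is the Euclidean ball, which offers the adversary no preferred direction. Its ratio has order $d^{1/4}$. Up to a logarithm, no intersection of polynomially many half-spaces or ellipsoids does worse. Our main result is that a convex classifier can nevertheless do polynomially worse (Table 1). The classifier maps its input linearly to a square matrix and thresholds the largest singular value.

**Table 1.** The ratio $R^*/R$ for fixed $p_A\in(\frac12,1)$ as $d\to\infty$.

| Region where $f=c_A$ | $R^*/R$ | Source |
|---|---|---|
| half-space | $1$ | Cohen et al. |
| intersection of $\mathrm{poly}(d)$ half-spaces | $O(\sqrt{\log d})$ | Proposition 1 |
| Euclidean ball centered at $x$ | $\Theta(d^{1/4})$ | standard |
| intersection of $\mathrm{poly}(d)$ ellipsoids | $O((d\log d)^{1/4})$ | Proposition 1 |
| **a section of the spectral-norm ball** | $\Theta(d^{3/10})$ | **Theorem 2**, Proposition 1 |
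| **any convex set** | $O(d^{1/3})$ | **Theorem 1** |
| complement of a convex set | can be $\infty$ | Cohen et al. |

Our results have two limitations. The exponents $3/10$ and $1/3$ do not match, and we do not determine the worst-case exponent. The construction is also asymptotic, with poor constants, and it makes no claim about trained networks.

## 2 Related Work

**Looseness of smoothing certificates.** Mohapatra et al. (2020) and Levine et al. (2020) enlarge the certified region using derivatives of the smoothed classifier. Li et al. (2022) sample from a second distribution. They obtain radii of order $\sqrt d$, but with generalized Gaussian smoothing and under a concentration assumption. Mohapatra et al. (2021) study how smoothing shrinks decision regions. Closest to our question, Ettedgui et al. (2022) compare the standard and the perfect certificate for conical and two-piece linear boundaries under uniform noise. For Gaussian noise and convex regions, we know of no earlier example that polynomially exceeds the ball's $d^{1/4}$. We also know of no stated upper bound better than the elementary $O(\sqrt d)$.

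**Gaussian geometry of convex sets.** De, Nadimpalli and Servedio (2022) use isoperimetry to show that a large inradius makes the Gaussian measure of a convex set sensitive to dilation. Theorem 1 applies their argument at every point of the robust ball and integrates the result. Random sections go back to Milman's (1971) proof of Dvoretzky's theorem. We use sections far above the Dvoretzky dimension, where they are no longer round.

**Random matrices.** Weak low-rank perturbations do not move the top of a random spectrum (Baik et al., 2005), and second-moment arguments show that they are hard to detect at all (Montanari et al., 2015). Lemma 3 is a finite-size version of this known phenomenon for perturbations of any rank. Lemma 4 rests on Johnstone (2001) and on the method of Ledoux and Rider (2010). The new step is Lemma 5, which carries these properties to a much smaller dimension, for all perturbations at once.

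**Testing a Gaussian mean.** The minimax detection radius $d^{1/4}$ is classical (Ingster and Suslina, 2003); see Abdalla et al. (2026) for recent work on its geometry. Kock and Preinerstorfer (2019) show that high-dimensional tests miss *some* detectable alternatives. Our test is admissible, yet misses *every* alternative in a ball much larger than the minimax radius.

## 3 Smoothing a convex classifier

Consider a two-class base classifier $f$ that returns $c_A$ exactly on a closed convex set $K\subset\mathbb R^d$. Write
$$p(z)=\mathbb P(z+\varepsilon\in K),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I).$$
The smoothed classifier returns $c_A$ where $p>\frac12$. At an input $x$ with $p_A=p(x)\in(\frac12,1)$, the certified and true radii are
$$R=\sigma\Phi^{-1}(p_A),\qquad R^*=\inf\{\|\delta\|_2: p(x+\delta)\le\tfrac12\}.$$
We use the exact value of $p_A$, so no part of the gap is sampling error. With more classes, our results describe the radius in which $c_A$ keeps an absolute majority.

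### 3.1 Reverse guarantee

We first bound how far the certificate can be improved.

**Theorem 1.** *For every closed convex $K\subset\mathbb R^d$ and every $x$ with $p_A\in(\frac12,1)$,*
$$R^*\le 3R+(6d\sigma^2R)^{1/3}.$$

Two consequences follow.

- On a convex region, no sound certificate improves on $R$ by more than the factor $3+(6d\sigma^2/R^2)^{1/3}$, even with full knowledge of $f$.
- Once $R$ has order $\sigma\sqrt d$, the certificate is correct up to a constant.

*Proof sketch.* The region $K$ contains the ball of radius $R^*$ around $x$. By isoperimetry, $p$ must then fall quickly as the noise level rises. By the heat equation, $p$ has a very negative Laplacian in that ball. Its spherical averages therefore cannot stay above $\frac12$ for long. ∎

### 3.2 A region worse than the ball

Our main result is that most of the gap permitted by Theorem 1 occurs.

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $0<R\le c\sigma\sqrt d$, and put*
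$$\Gamma=c\,d^{3/10}(1+R/\sigma)^{-3/5}.$$
*Then there are $n\times n$ matrices $A_1,\dots,A_d$, with $n\le(1+R/\sigma)^{4/5}d^{3/5}$, such that*
$$K=\Big\{z\in\mathbb R^d:\Big\|\sum_{i=1}^d z_iA_i\Big\|_{\rm op}\le1\Big\}\tag{1}$$
*has certified radius exactly $R$ at $x=0$ and true radius*
$$R^*\ge\Gamma R.$$
*Moreover, $0\le p_A-p(\delta)\le\|\delta\|_2/(\sigma\Gamma)$ for every $\delta\in\mathbb R^d$.*

We note three features of this statement.

- It covers every fixed $p_A$. For example, a classifier that errs on 1% of noisy inputs is certified at about $2.33\sigma$, but can be robust at radius $\Omega(\sigma d^{3/10})$.
- For $\sigma\le R\le c\sigma\sqrt d$, the two theorems place the worst convex ratio between constant multiples of $(d\sigma^2/R^2)^{3/10}$ and $(d\sigma^2/R^2)^{1/3}$.
- The base classifier can be evaluated with one singular value decomposition.

Appendix A proves both theorems in full. Here we explain the exponent when $p_A$ is fixed and $\sigma=1$.

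*Proof sketch.* Take the $A_i$ to be independent Gaussian matrices. An adversary with budget $t$ has two natural attacks.

The first is to plant a low-rank spike in $\sum_iz_iA_i$. This has little effect until $t^2$ has order $n$.

The second is to move in a random direction, which acts like multiplying the noise variance by $1+t^2/d$. The largest singular value already fluctuates by a relative amount $n^{-2/3}$. So this attack has little effect until $t^2$ has order $dn^{-2/3}$.

The two thresholds agree at $n=d^{3/5}$, where $t=d^{3/10}$. The Euclidean norm fluctuates only by a relative amount $d^{-1/2}$, which is why the ball yields at $t=d^{1/4}$.

The main work is to exclude every other attack, including attacks chosen after seeing the $A_i$. We show that each fixed attack succeeds only for an exponentially small fraction of the choices of $A_i$. Convexity then lets us check few enough attacks for a union bound. ∎

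### 3.3 Special families

**Euclidean ball.** Let $K$ be a ball centered at $x$, with $R/\sigma$ fixed. By the central limit theorem its squared radius is $\sigma^2d+(1+o(1))\sigma R\sqrt{2d}$. A shift $\delta$ adds $\|\delta\|_2^2$ to the mean of $\|\delta+\varepsilon\|_2^2$. Hence $R^*=(1+o(1))\sqrt{\sigma R}\,(2d)^{1/4}$.

**Other regions with short descriptions.** The next result is proved in Appendix B.

**Proposition 1.** *Let $\sigma=1$ and $x=0$.*

1. *If $K$ is an intersection of $m$ half-spaces, then $R^*\le\sqrt{R^2+2\log m}$.*
2. *If $K$ is defined by $m$ convex quadratic inequalities, then $R^*\le C(\sqrt\ell+(d\ell)^{1/4})$, where $\ell=\log\frac m{1-p_A}$ and $C$ is an absolute constant.*
3. *If $K$ has the form (1) with $n\times n$ matrices, then $R^*\le2\sqrt{R^2+9n}$.*

For fixed $p_A$, matching Theorem 2 therefore takes $\exp(\Omega(d^{3/5}))$ half-spaces or $\exp(\Omega(d^{1/5}))$ ellipsoids. Part 3 shows that our example has true radius $\Theta(d^{3/10})$, so its analysis is tight.

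### 3.4 An admissible test that misses every direction

The certificate of Cohen et al. comes from hypothesis testing, and our example can be read in the same language. Observe $X\sim\mathcal N(\mu,I_d)$ and test $\mu=0$ against $\mu\ne0$. A test is *admissible* if no other test has error probability at most as large at every $\mu$ and smaller at some $\mu$. Up to null sets, the admissible tests are exactly those with a closed convex acceptance region (Birnbaum, 1955; Stein, 1956).

**Corollary.** *Fix $\alpha\in(0,\frac12)$. For all large $d$ there is an admissible test of size $\alpha$ whose power at every $\mu$ is at most*
$$\alpha+C_\alpha\|\mu\|_2\,d^{-3/10}.$$
*Conversely, every admissible test of size $\alpha$ has power at least $\frac12$ at some $\mu$ with $\|\mu\|_2\le C_\alpha d^{1/3}$.*

*Proof.* The test that accepts on $K$ has power $1-p(\mu)$. Apply Theorems 2 and 1 with $\sigma=1$ and $p_A=1-\alpha$. ∎

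On the whole sphere $\|\mu\|_2=d^{0.28}$, for instance, this test has power $\alpha+o(1)$, while the $\chi^2$ test has power $1-o(1)$.

## 4 Conclusion

Convexity limits how much robustness the smoothing certificate can miss, but the limit is polynomially larger than the Euclidean ball suggests. The worst-case exponent lies in $[3/10,1/3]$.

We suspect that $3/10$ is correct, but have no proof. Lemma 5 gives a way to test this guess, because it accepts any symmetric convex set in any dimension. A norm that resists shifts as well as the spectral norm does, but has polynomially larger relative fluctuations, would raise the exponent.

## References

- Abdalla, P., Paouris, G., and Vershynin, R. On the geometry of Gaussian mean shift detection. arXiv:2611.14264, 2026.
- Amos, B., Xu, L., and Kolter, J. Z. Input convex neural networks. *ICML*, 2017.
- Baik, J., Ben Arous, G., and Péché, S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
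- Birnbaum, A. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.*, 1955.
- Borell, C. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- Cohen, J., Rosenfeld, E., and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- De, A., Nadimpalli, S., and Servedio, R. Convex influences. *ITCS*, 2022. arXiv:2109.03107.
- Ehrhard, A. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.
- Ettedgui, R., Araujo, A., Pinot, R., Chevaleyre, Y., and Atif, J. Towards evading the limits of randomized smoothing: A theoretical analysis. arXiv:2206.01715, 2022.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
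- Johnstone, I. On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.*, 2001.
- Kock, A. B. and Preinerstorfer, D. Power in high-dimensional testing problems. *Econometrica*, 2019.
- Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- Ledoux, M. and Rider, B. Small deviations for beta ensembles. *Electron. J. Probab.*, 2010.
- Levine, A., Kumar, A., Goldstein, T., and Feizi, S. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.
- Li, L., Zhang, J., Xie, T., and Li, B. Double sampling randomized smoothing. *ICML*, 2022.
- Marcus, M. and Pisier, G. *Random Fourier Series with Applications to Harmonic Analysis*. Princeton, 1981.
- Milman, V. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.*, 1971.
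- Mohapatra, J., Ko, C.-Y., Weng, T.-W., Chen, P.-Y., Liu, S., and Daniel, L. Higher-order certification for randomized smoothing. *NeurIPS*, 2020.
- Mohapatra, J., Ko, C.-Y., Weng, T.-W., Liu, S., Chen, P.-Y., and Daniel, L. Hidden cost of randomized smoothing. *AISTATS*, 2021.
- Montanari, A., Reichman, D., and Zeitouni, O. On the limitation of spectral methods: From the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *NeurIPS*, 2015.
- Salman, H., et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
- Silverstein, J. The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*, 1985.
- Stein, C. The admissibility of Hotelling's $T^2$-test. *Ann. Math. Statist.*, 1956.

## A Proofs of Theorems 1 and 2

By translating and rescaling, assume $x=0$ and $\sigma=1$. Write $\gamma$ for the standard Gaussian measure and $B(s)$ for the closed ball of radius $s$ about the origin. The Euclidean and Frobenius norms are both written $\|\cdot\|$. Throughout, $Z\sim\mathcal N(0,I_d)$, and $G$ is an $n\times n$ matrix of independent standard Gaussians.

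We use the following published results.

- **(F1)** If $K$ is convex with $0<\gamma(K)<1$, then $u(\delta)=\Phi^{-1}(\gamma(K-\delta))$ is concave (Ehrhard, 1983). In particular, the superlevel sets of $\delta\mapsto\gamma(K-\delta)$ are convex. The function $u$ is also 1-Lipschitz (Cohen et al., 2019; Salman et al., 2019).
- **(F2)** For closed $S$ and $s\ge0$, we have $\gamma(S+B(s))\ge\Phi(\Phi^{-1}(\gamma(S))+s)$ (Gaussian isoperimetry; Borell, 1975).
- **(F3)** The variable $n^{2/3}\big(\|G\|_{\rm op}/(2\sqrt n)-1\big)$ converges in law to a positive multiple of the Tracy–Widom law of index 1 (Johnstone, 2001). The limiting distribution function is continuous and positive on $\mathbb R$.
- **(F4)** The singular values of $G$ are distributed as those of a bidiagonal matrix with independent entries, diagonal $\chi_n,\dots,\chi_1$ and subdiagonal $\chi_{n-1},\dots,\chi_1$ (Silverstein, 1985).

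We also use Cantelli's inequality in the form $\mathbb P(X\le\mathbb EX-\mathrm{sd}(X))\le\frac12$ for nonconstant $X$.

We prove three lemmas and then the theorems. The first lemma says that the spectral norm barely notices a shift of size $o(\sqrt n)$.

**Lemma 3 (Shifts).** *If $\|D\|^2\le n/5$, then for every $b$,*
$$\big|\mathbb P(\|G+D\|_{\rm op}\le b)-\mathbb P(\|G\|_{\rm op}\le b)\big|\le\frac{3\|D\|^2}{2n}.$$

*Proof.* We begin by comparing Haar and Gaussian matrices, following Marcus and Pisier (1981). In the polar decomposition $G=UP$, the factor $U$ is Haar orthogonal and independent of $P$. By rotation invariance, $\mathbb EP=m_1I$, where $m_j=\mathbb E\operatorname{tr}P^j/n$. We have $m_2=n$ and $m_4=n(2n+1)\le3n^2$. Hölder's inequality gives $m_1^2\ge m_2^3/m_4\ge n/3$.

Since $U=\mathbb E[G\mid U]/m_1$, Jensen's inequality gives, for every matrix $M$,
$$\mathbb E e^{\operatorname{tr}(UM)}\le e^{3\|M\|^2/(2n)}=\mathbb Ee^{\sqrt{3/n}\,\operatorname{tr}(GM)}.\tag{2}$$

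By rotation invariance, assume $D=\operatorname{diag}(s_1,\dots,s_n)$. Now let $U,V$ be Haar matrices independent of each other and of $G$. Then $\|G+D\|_{\rm op}$ has the same law as $\|G+UDV\|_{\rm op}$. The density of $G+UDV$ with respect to the law of $G$ is
$$\Lambda(X)=\mathbb E_{U,V}\,e^{\langle X,UDV\rangle-\|D\|^2/2}.$$
Integrating its square and using Haar invariance gives $\mathbb E\Lambda(G)^2=\mathbb Ee^{\operatorname{tr}(DUDV)}$. Apply (2) first to $U$ and then to $V$:
$$\mathbb E\Lambda(G)^2\le\mathbb Ee^{\sqrt{3/n}\,\operatorname{tr}(DGDV)}\le\mathbb Ee^{9\|DGD\|^2/(2n^2)}=\prod_{i,j}\Big(1-\frac{9s_i^2s_j^2}{n^2}\Big)^{-1/2}.$$
Put $y=9\|D\|^4/n^2\le\frac12$. The product is at most $(1-y)^{-1/2}\le1+y$. The total variation distance between the two laws is therefore $\frac12\mathbb E|\Lambda(G)-1|\le\frac12\sqrt y$. ∎

The second lemma gives lower bounds on the fluctuations of the spectral norm. Ledoux and Rider (2010, Theorem 4) prove the analogue of part 3 for symmetric matrices. We include a proof for our setting.

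**Lemma 4 (Fluctuations).** *There are absolute constants $q_0\in(0,1)$ and $C_0\ge1$, and numbers $b_n\in(0,2\sqrt n]$, such that for all large $n$:*

1. $\mathbb P(\|G\|_{\rm op}\le b_n)\ge q_0$.
2. $\mathbb P(\|G\|_{\rm op}>(1+3n^{-2/3})b_n)\ge0.9$.
3. $\mathbb P(\|G\|_{\rm op}>(1+3\eta)b_n)\ge e^{-C_0n\eta^{3/2}}$ *for all* $\eta\in[n^{-2/3},1]$.

*Proof.* Let $W$ have the limit law in (F3). Choose $a>0$ with $\mathbb P(W>3-a)>0.9$. Parts 1 and 2 hold with $b_n=2\sqrt n(1-an^{-2/3})$ and $q_0=\frac12\mathbb P(W\le-a)$.

For part 3, list the entries of the bidiagonal matrix in (F4) in zigzag order as $\xi_1,\xi_2,\dots$, so that $\xi_j\sim\chi_{n-\lfloor j/2\rfloor}$. Its operator norm is the top eigenvalue of the $2n\times2n$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\xi_j$.

Let $k=\lceil\eta^{-1/2}\rceil$. Since $n\eta^{3/2}\ge1$, for $n\ge64$ we have
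$$2k/n\le\min(4\eta,\tfrac12),\qquad 1/k\le n\eta^2.$$
Test the tridiagonal matrix on the unit vector with entries $v_j=\sqrt{2/(k+2)}\,\sin\frac{\pi j}{k+2}$ for $j\le k+1$, and zero afterward. The top eigenvalue is at least
$$S=\sum_{j=1}^kw_j\xi_j,\qquad w_j=2v_jv_{j+1}\in[0,4/k].$$
Using $\cos y\ge e^{-y^2}$ on $[0,\pi/3]$, we get
$$2\ge\sum_jw_j=2\cos\frac\pi{k+2}\ge\max(1,2e^{-10\eta}).$$

Each $\xi_j$ has variance at most 1. So for $j\le k$,
$$\mathbb E\xi_j\ge\sqrt{n-2k}\ge\sqrt n\,\max(e^{-4\eta},2^{-1/2}).$$
It follows that $\mathbb ES\ge\max(2\sqrt n\,e^{-14\eta},\sqrt{n/2})$ and $\operatorname{Var}S\le8/k$. Hence $\mathrm{sd}(S)/\mathbb ES\le\min(4\eta,\frac12)$. Cantelli's inequality, together with $1-y\ge e^{-2y}$ on $[0,\frac12]$, gives
$$\mathbb P\big(S\ge2\sqrt n\,e^{-22\eta}\big)\ge\tfrac12.$$

Let $\mathbb Q$ be the law of $(\lambda\xi_1,\dots,\lambda\xi_k)$, where $\lambda=e^{25\eta}$. The event $E=\{S>2\sqrt n(1+3\eta)\}$ has $\mathbb Q(E)\ge\frac12$. The relative entropy of $\mathbb Q$ with respect to the original law satisfies
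$$H\le\frac{kn}2(\lambda^2-1-2\log\lambda)\le Cn\eta^{3/2}$$
for an absolute constant $C$. By data processing, $H\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2$, so $\mathbb P(E)\ge\frac14e^{-2H}$. Part 3 follows because $b_n\le2\sqrt n$ and $n\eta^{3/2}\ge1$. ∎

The third lemma reduces the dimension. If a set tolerates shifts of length $T$ and a relative increase $\eta$ in noise variance, then a random section of dimension $T^2/\eta$ still tolerates shifts of order $T$. The ambient dimension $N$ plays no role.

**Lemma 5 (Random sections).** *For every $q\in(0,1)$ there is $d_1(q)$ such that the following holds for $d\ge d_1(q)$. Let $L\subset\mathbb R^N$ be closed, convex and symmetric, let $T\ge12$, and let $\eta\ge T^2/d$. With $W\sim\mathcal N(0,I_N)$, suppose that*

1. $\mathbb P(W+D\in L)\ge q$ *whenever* $\|D\|\le T$, *and*
2. $\mathbb P(\sqrt{1+\eta}\,W\in L)\ge q$.

*Let $A$ be an $N\times d$ standard Gaussian matrix, and let $K_A=\{z:Az/\sqrt d\in L\}$. Then, with probability at least $1-e^{-qd/10}$ over $A$,*
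$$\gamma(K_A-\delta)\ge q/32\qquad\text{for all }\|\delta\|\le\sqrt q\,T/250.\tag{3}$$

*Proof.* **Step 1: harmless shifts in $\mathbb R^N$.** Define
$$S=\{D:\mathbb P(W+D\in L)\ge q/2\}.$$
This set is closed and symmetric, is convex by (F1), and contains $B(T)$.

Let $W'$ be an independent copy of $W$. Since $W+\sqrt\eta\,W'$ has the law of $\sqrt{1+\eta}\,W$, assumption 2 gives
$$q\le\mathbb P(\sqrt\eta\,W'\in S)+q/2.$$
Because $\eta^{-1/2}\le\sqrt d/T$, the set $S'=(\sqrt d/T)S$ has $\gamma(S')\ge q/2$. It also contains $B(\sqrt d)$, so by convexity $3S'\supseteq S'+B(2\sqrt d)$. For large $d$, (F2) now gives
$$\gamma(3S')\ge\Phi\big(\Phi^{-1}(q/2)+2\sqrt d\big)\ge1-e^{-d/2}.\tag{4}$$

**Step 2: one direction.** Fix a unit vector $v\in\mathbb R^d$. The vector $Av$ is standard Gaussian and is independent of the restriction of $A$ to $v^\perp$. Condition on a value $Av\in3S'$.

Write $Z=\zeta v+\rho\sqrt d\,\theta$. Here $\zeta\sim\mathcal N(0,1)$, $\rho\sqrt d\sim\chi_{d-1}$, and $\theta$ is uniform on the unit sphere of $v^\perp$, all independent. Let
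$$E=\{|\zeta|\le1,\ \tfrac12\le\rho\le1\}.$$
Its probability tends to $\frac12\mathbb P(|\zeta|\le1)>0.34$, so it is at least $\frac14$ for large $d$. We have
$$\frac{A(Z+Tv/12)}{\sqrt d}=\rho\,(A\theta+D),\qquad D=\frac{\zeta+T/12}{\rho\sqrt d}\,Av.$$
On $E$ we have $|\zeta+T/12|/\rho\le T/3$, so $D\in S$. On $E$ we also have $\rho L\subseteq L$. Therefore
$$\gamma(K_A-Tv/12)\ge Y/4,\qquad\text{where }Y=\mathbb P_Z(A\theta+D\in L\mid E).$$

**Step 3: $Y$ is very rarely small.** We use the averaging device that Hoeffding (1963) introduced for U-statistics. Let $\theta_1,\dots,\theta_{d-1}$ be a uniformly random orthonormal basis of $v^\perp$, independent of everything else. Then
$$(d-1)Y=\mathbb E_{\zeta,\rho,(\theta_j)}\Big[\sum_{j=1}^{d-1}\mathbf 1\{A\theta_j+D\in L\}\ \Big|\ E\Big].$$
Fix the basis, and fix $(\zeta,\rho)$ in $E$. The vectors $A\theta_j$ are then independent standard Gaussians, and $D$ is a fixed point of $S$. So the indicators are independent, each with mean at least $q/2$. By Jensen's inequality and Fubini's theorem,
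$$\mathbb E\big[e^{-(d-1)Y}\mid Av\big]\le\Big(1-\frac q2(1-e^{-1})\Big)^{d-1}\le e^{-q(d-1)/4}.$$
Markov's inequality gives $\mathbb P(Y<q/8\mid Av)\le e^{-q(d-1)/8}$. Combining this with (4), we find that for each unit vector $v$,
$$\mathbb P_A\big(\gamma(K_A-Tv/12)<q/32\big)\le3e^{-qd/8}.\tag{5}$$

**Step 4: all directions.** A net of the whole sphere is too large for (5), so we use a smaller set with a large convex hull. Split the coordinates into $m=\lceil100/q\rceil$ blocks, each of size at most $qd/100+1$. In a block of size $k$, take a $\frac12$-net of the unit sphere with at most $5^k$ points. Its convex hull contains the ball of radius $\frac12$ in that block.

Let $\mathcal V$ be the union of these nets, so that $|\mathcal V|\le5m\,e^{qd/50}$. The block components of any vector $\delta$ satisfy $\sum_j\|\delta_j\|\le\sqrt m\,\|\delta\|$. Hence $\operatorname{conv}\mathcal V\supseteq B(1/(2\sqrt m))$.

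By (5), the inequality $\gamma(K_A-Tv/12)\ge q/32$ holds for all $v\in\mathcal V$, except with probability at most
$$15m\,e^{-qd(1/8-1/50)}\le e^{-qd/10}$$
for large $d$. When it holds, the convex set $\{\delta:\gamma(K_A-\delta)\ge q/32\}$ contains $\frac T{12}\mathcal V$. It therefore contains the ball of radius $T/(24\sqrt m)\ge\sqrt q\,T/250$. ∎

We can now prove the two theorems.

**Theorem 1 (restated).** *If $K$ is closed and convex with $\gamma(K)=\Phi(R)$ and $0<R<\infty$, then $R^*\le3R+(6dR)^{1/3}$.*

*Proof.* Put $t=R^*$. A point outside $K$ is separated from $K$ by a hyperplane, so $p\le\frac12$ there. Hence $t$ is finite and
$$B(t)\subseteq K.\tag{6}$$
The function $u=\Phi^{-1}\circ p$ is smooth, concave and 1-Lipschitz, and it is nonnegative on $B(t)$.

Fix $y$ with $\|y\|<t$, and let $h=t-\|y\|$. The set $K_y=K-y$ contains $B(h)$. For $\lambda\ge1$, convexity gives $\lambda K_y\supseteq K_y+B((\lambda-1)h)$. By (F2),
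$$\gamma(\lambda K_y)\ge\Phi\big(u(y)+(\lambda-1)h\big),$$
with equality at $\lambda=1$. Comparing right derivatives at $\lambda=1$ gives
$$-\Delta p(y)=\int_{K_y}(d-\|z\|^2)\,d\gamma(z)\ge\Phi'(u(y))\,h.$$
Since $\Delta p=\Phi'(u)(\Delta u-u\|\nabla u\|^2)$, it follows that
$$-\Delta u(y)\ge t-\|y\|-u(y).$$

Let $\bar u(s)$ be the mean of $u$ on the sphere of radius $s$. Then $\bar u(0)=R$ and $\bar u(t)\ge0$, and concavity gives $\bar u(s)\le R$. Averaging the last inequality over spheres,
$$-s^{1-d}\big(s^{d-1}\bar u'(s)\big)'\ge t-R-s\qquad(0<s<t).$$
Integrating once gives $-\bar u'(s)\ge(t-R)s/d-s^2/(d+1)$. Integrating again,
$$R\ge\frac{(t-R)t^2}{2d}-\frac{t^3}{3(d+1)}\ge\frac{t^2(t-3R)}{6d}.$$
This is impossible if $t>3R+(6dR)^{1/3}$. ∎

**Theorem 2 (restated).** *Let $d\ge d_0$, $0<R\le c\sqrt d$ and $\Gamma=c\,d^{3/10}(1+R)^{-3/5}$. There is a set $K$ of the form (1), with $n\le(1+R)^{4/5}d^{3/5}$, such that $\gamma(K)=\Phi(R)$, $R^*\ge\Gamma R$, and $0\le p(0)-p(\delta)\le\|\delta\|/\Gamma$ for all $\delta$.*

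*Proof.* **Parameters.** Take $q_0$, $C_0$ and $b_n$ from Lemma 4, and put $q=q_0/2$. We require $c^2\le q/10$, so that $R^2\le qd/10$. Define
$$\kappa=\max\Big(1,\frac{R^2}{2C_0}\Big),\qquad n=\lfloor d^{3/5}\kappa^{2/5}\rfloor,\qquad\eta=(\kappa/n)^{2/3},\qquad T^2=\frac{q_0n}5.$$
For large $d$ we have $\kappa\le d/4$, and so $\kappa\le n$. Thus $\eta\in[n^{-2/3},1]$. From $n^{5/3}\le d\kappa^{2/3}$ we get
$$\eta\ge n/d\ge\max\big(T^2/d,\ \tfrac12d^{-2/5}\big).$$
The stated bound on $n$ holds because $\kappa\le(1+R)^2$. For large $d$, we have $T\ge12$ and $n$ is large enough for Lemma 4.

Let
$$L=\{X\in\mathbb R^{n\times n}:\|X\|_{\rm op}\le(1+\eta)b_n\}.$$

**The section tolerates shifts.** By Lemmas 3 and 4, whenever $\|D\|\le T$,
$$\mathbb P(G+D\in L)\ge q_0-0.3q_0\ge q.$$
Lemma 4 also gives $\mathbb P(\sqrt{1+\eta}\,G\in L)\ge q_0$. So Lemma 5 applies with $N=n^2$, and (3) holds except with probability $e^{-qd/10}$.

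**The section has a small certificate.** Jointly over $A$ and $Z$, the matrix $AZ$ has the law of $\|Z\|\,G$, with $G$ independent of $Z$. Since $(1-\eta/2)(1+3\eta)\ge1+\eta$,
$$\mathbb E_A\big[1-\gamma(K_A)\big]\ge\mathbb P\big(\|Z\|\ge(1-\tfrac\eta2)\sqrt d\big)\cdot\mathbb P\big(\|G\|_{\rm op}>(1+3\eta)b_n\big).$$
The first factor is at least $0.9$ for large $d$, because $\eta\sqrt d\ge\frac12d^{1/10}$. If $\kappa=1$, the second factor is at least $0.9$ by part 2 of Lemma 4. If $\kappa>1$, it is at least $e^{-C_0\kappa}=e^{-R^2/2}$ by part 3. In both cases the expectation is at least $0.8\,e^{-R^2/2}$.

For large $d$, the matrices $A$ that violate (3) contribute at most
$$e^{-qd/10}\le e^{-qd/20}e^{-R^2/2}\le0.3\,e^{-R^2/2}$$
to this expectation. Hence some $A$ satisfies both (3) and
$$1-\gamma(K_A)\ge\tfrac12e^{-R^2/2}\ge\Phi(-R).$$

Fix this $A$. The measure $\gamma(\lambda K_A)$ is continuous in $\lambda$ and tends to 1. Choose $\lambda\ge1$ so that $K=\lambda K_A$ has measure exactly $\Phi(R)$. This set has the form (1), where the $A_i$ are the rescaled columns of $A$, viewed as $n\times n$ matrices. It contains $K_A$, so it also satisfies (3).

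**The true radius is large.** Put $T'=\sqrt q\,T/250$ and $C_1=-\Phi^{-1}(q/32)\ge1$. The concave function $u=\Phi^{-1}\circ p$ equals $R$ at the origin and is at least $-C_1$ on $B(T')$. Therefore
$$u(\delta)\ge R-\frac{(R+C_1)\|\delta\|}{T'}\qquad\text{for }\|\delta\|\le T'.$$
By the choice of $n$, we have $T'\ge c'd^{3/10}(1+R)^{2/5}$ for an absolute constant $c'>0$. Take $c\le c'/C_1$. Then $T'\ge C_1(1+R)\Gamma\ge(R+C_1)\Gamma$, and so
$$u(\delta)\ge R-\|\delta\|/\Gamma\qquad\text{for }\|\delta\|\le(1+R)\Gamma.\tag{7}$$
In particular $u(\delta)>0$ whenever $\|\delta\|<\Gamma R$, which proves $R^*\ge\Gamma R$.

Finally, $u$ is even and concave, so $p(\delta)\le p(0)$. Since $\Phi$ is 1-Lipschitz, (7) gives $p(0)-p(\delta)\le\|\delta\|/\Gamma$ for $\|\delta\|\le\Gamma$. For larger $\delta$ this bound is trivial. ∎

## B Proof of Proposition 1

Put $t=R^*$, and recall from (6) that $B(t)\subseteq K$. Because $\Phi(-s)e^{s^2/2}$ is decreasing,
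$$\Phi(-R)\le m\,\Phi(-s)\quad\Longrightarrow\quad s\le\sqrt{R^2+2\log m}.\tag{8}$$

**Half-spaces.** Each half-space contains $B(t)$, so its complement has measure at most $\Phi(-t)$. Apply a union bound and (8).

**Quadratic inequalities.** Some constraint $\psi(z)=z^TQz+b^Tz\le h$, with $Q\succeq0$, fails with probability at least $e^{-\ell}$. Put $\beta=\|Q\|_{\rm op}$ and $V=2d\beta^2+\|b\|^2$. Then $V>0$, since $K$ is nonempty and this constraint sometimes fails.

Diagonalize $Q$, with eigenvalues $a_i$. For $\lambda>0$ with $4\lambda\beta\le1$,
$$\log\mathbb Ee^{\lambda(\psi(Z)-\operatorname{tr}Q)}=\sum_i\Big[-\tfrac12\log(1-2\lambda a_i)-\lambda a_i+\frac{\lambda^2b_i^2}{2(1-2\lambda a_i)}\Big]\le\lambda^2V.$$
Markov's inequality with $1/\lambda=\sqrt{V/\ell}+4\beta$ then gives
$$h\le\operatorname{tr}Q+2\sqrt{V\ell}+4\beta\ell.$$

Choose a top unit eigenvector $v$ of $Q$ with $b^Tv\ge0$. Let $w$ be the unit bisector of $v$ and $b$, with $w=v$ if $b=0$. Then $w^TQw\ge\beta/2$ and $b^Tw\ge\|b\|/\sqrt2$. For $s>0$,
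$$\mathbb E\,\psi(Z+sw)\ge\operatorname{tr}Q+\frac{s^2\beta}2+\frac{s\|b\|}{\sqrt2},\qquad\mathrm{sd}\big(\psi(Z+sw)\big)\le\sqrt V+2s\beta.$$
By Cantelli's inequality, $p(sw)\le\frac12$ as soon as
$$\frac{s^2\beta}2+\frac{s\|b\|}{\sqrt2}\ge(2\sqrt\ell+1)\big(\sqrt{2d}\,\beta+\|b\|\big)+4\beta\ell+2s\beta.$$
Compare the coefficients of $\beta$ and of $\|b\|$ separately. Since $\ell\ge\log2$, the inequality holds for $s=C(\sqrt\ell+(d\ell)^{1/4})$ with $C$ a large absolute constant.

**Spectral constraints.** Write $X(z)=\sum_iz_iA_i$. Take a $\frac14$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. Then $\|X\|_{\rm op}\le2\max_{v,w}v^TXw$, where $v,w$ range over the net.

Each linear function $z\mapsto v^TX(z)w$ is at most 1 on $B(t)$. It therefore exceeds $\frac12$ at $z=Z$ with probability at most $\Phi(-t/2)$. A union bound gives $\Phi(-R)\le81^n\Phi(-t/2)$, and (8) gives $t\le2\sqrt{R^2+9n}$. ∎
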